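\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\vt}{\vartheta}
\newcommand{\Ent}{\mathrm{Ent}}

\title{Optimal power auctions for regulated generators with exponential utility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the bidding stage of an electricity market in which an independent system operator dispatches a transmission network and offers public pollution contracts to generators whose abatement efforts are hidden. The generators have exponential utilities and independent private costs. The operator chooses a Bayesian mechanism and may charge fees. When the production plan is constant in time and only production costs are private, we prove, for arbitrary compact type spaces, that an optimal mechanism exists and that every optimal mechanism is a pay-as-bid auction with least-cost dispatch. If moreover each cost is affine in a scalar type, with a log-concave distribution function and a positive continuous density, we identify the bids: Myerson's linear markup is replaced by a logarithmic one, determined by a concave maximisation problem. Neither symmetry of the generators nor convexity of the feasible set is needed. In this case private information costs the operator the rent on the output that the network cannot do without, plus a term at most logarithmic in the horizon. When the plan may react to pollution and abatement costs are also private, we obtain an exact formula for the value for finitely many distinguishable types, and show that nearly optimal mechanisms are nearly pay-as-bid and nearly least-cost.
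\end{abstract}

\section{Introduction}

A regulator who wants cleaner electricity lacks two kinds of information. It does not see what the generators do to reduce their emissions, and it does not know their costs. Wholesale markets deal with the second difficulty through an auction, in which an independent system operator (ISO) collects cost functions and then chooses a dispatch that the network can carry.

\medskip
Hern\'andez-Santib\'a\~nez, Jofr\'e and Possama\"i \cite{HJP} dealt with the first difficulty. They found the optimal pollution contracts for generators with exponential (CARA) utility when only total pollution is observed. Their analysis starts after the auction and treats the bids as true costs. Since their contracts reimburse those costs, a generator has a reason to overstate them. The optimal auction for a network with losses was found by Heymann and Jofr\'e \cite{HJ}, for risk-neutral generators. The two results cannot simply be combined. Hidden effort is costly in \cite{HJP} only because the generators are risk-averse, and under risk aversion the revenue equivalence on which \cite{HJ} rests is false.

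\medskip
In this paper we design the auction and the contracts together. Types are independent, risk aversions are known, incentive and participation constraints are imposed at the bidding stage, and fees are allowed. We prove three theorems.

\begin{itemize}
\item Suppose that the plan is constant in time, as in \cite[Section 3]{HJP}, and that only production costs are private. For compact type spaces of any dimension, an optimal mechanism exists, and \emph{every} optimal mechanism has the following form (Theorem \ref{th:structure}). Each generator picks a cost function from a menu, the ISO chooses the dispatch that is cheapest given these bids, and each generator receives its own bid together with the pollution contract of \cite{HJP}. The order of events assumed in \cite{HJP} is therefore optimal, once the menus and the rule for ties are chosen correctly.

\item Suppose in addition that costs are affine in a scalar type with a log-concave distribution function and a positive continuous density. Then the optimal bids are given by the logarithmic formula \eqref{eq:logbid}, whose one unknown function per generator is the unique maximiser of a concave functional (Theorem \ref{th:log}). This is the counterpart of Myerson's theorem \cite{Myerson} for CARA bidders. It allows different distributions, different risk aversions and any compact feasible set.

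\item Suppose instead that the plan may react to pollution and that both production and abatement costs are private, with finitely many distinguishable types. Then the value of the ISO is the maximum of a concave function of finitely many variables, and every minimising sequence of mechanisms is asymptotically pay-as-bid and least-cost (Theorem \ref{th:dynamic}). We do not prove that the infimum is attained in this model.
\end{itemize}

In the scalar case we also show that the only part of the cost of private information that grows linearly with the horizon is the rent on output which the network forces the ISO to buy (Proposition \ref{prop:power}).

\medskip
The methodology is based on one observation. The incentives of a CARA generator depend on the mechanism only through the law of its own allocation, weighted by marginal utility. By adjusting payments, the ISO can keep this weighted law fixed while it changes the dispatch rule, and its expected payment is then a relative entropy. The first-order condition for the dispatch rule says that the ISO minimises the payments it actually makes, together with its own costs. In the scalar case the main difficulty is to exclude large misreports. We do so by proving that the expected output under the weighted law is monotone in the type.

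\medskip
\textbf{Related literature.} Market power in transmission networks was studied by Borenstein, Bushnell and Stoft \cite{BBS} and by Escobar and Jofr\'e \cite{EJ}. Brotcorne, Guillot, Jofr\'e and Vera \cite{BGJV} consider strategic bidding under pollution constraints for a given clearing rule. Auctions of incentive contracts go back to McAfee and McMillan \cite{MM}, for a fixed auction format, and to Laffont and Tirole \cite{LT}, for risk-neutral firms. Cvitani\'c, Wan and Yang \cite{CWY} combine screening and moral hazard in continuous time with a single agent.

\medskip
The closest work on auctions is that of Matthews \cite{Matthews}, who solved the problem for identically distributed CARA bidders who each want one indivisible unit. Maskin and Riley \cite{MR} treat more general utilities for one object and symmetric bidders, and Moore \cite{Moore} discusses the global incentive constraints in that model. The replacement of a random payment by its certainty equivalent comes from these papers, as does the insight that a principal can use risk aversion to reduce rents. For finite type spaces there are algorithms, see Alaei, Fu, Haghpanah, Hartline and Malekian \cite{AFHHM}. Feng, Hartline and Li \cite{FHL} note the lack of a closed-form characterisation for asymmetric risk-averse bidders. Gershkov, Moldovanu, Strack and Zhang \cite{GMSZ} and, in the asymmetric case, Andreyanov, Krasikov and Suzdaltsev \cite{AKS} study non-expected utility preferences with constant risk aversion, a class that does not contain CARA expected utility. We know of no earlier exact solution for asymmetric CARA bidders with divisible goods or general feasibility constraints. Our use of multipliers to build virtual costs follows the risk-neutral theory of Cai, Devanur and Weinberg \cite{CDW}.

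\medskip
Section \ref{sec:model} presents the model and treats plans that react to pollution. Section \ref{sec:constant} solves the problem with constant plans and gives an example. Section \ref{sec:power} discusses market power. The proofs are in the appendices.

\medskip
\textbf{Notations:} A profile of types is $\theta=(\theta_1,\dots,\theta_N)$, and $\theta_{-i}$ omits its $i$-th entry. The letters $\tau$ and $\vt$ denote types of a single generator, usually the true and the reported one. We write $\tilde a\otimes_i a^{-i}$ for the vector $a$ with its $i$-th entry replaced by $\tilde a$, $\|\cdot\|$ for the supremum norm, and $\mathcal E$ for the stochastic exponential. We set $\log u:=-\infty$ for $u\le0$.

\section{The model}\label{sec:model}

We take the market of \cite{HJP}, on a horizon $[0,T]$, and add private information. The standing assumptions and the weak formulation are in Appendix \ref{ap:model}.

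\medskip
{\bf $\bullet$ The network.} Each node $i\in\{1,\dots,N\}$ has a generator with capacity $Q^i$ and a demand $D_i$. Let $E_i$ be the set of lines at node $i$, let $r_e\ge0$ be the resistance of line $e$, and let $\mathrm{sgn}(e,i)$ be $1$ if $e$ enters $i$ and $-1$ otherwise. The set $\hat P$ of feasible plans consists of the productions $q^i\in[0,Q^i]$ and flows $\phi^e\in[\underline\phi^e,\overline\phi^e]$ such that
\[
D_i+\frac12\sum_{e\in E_i}r_e(\phi^e)^2=q^i+\sum_{e\in E_i}\mathrm{sgn}(e,i)\phi^e,\quad i\in\{1,\dots,N\}.
\]
It is compact and assumed non-empty. We denote by $X$ the set of feasible vectors $q$, and by $S_i$ the set of feasible values of $q^i$.

\medskip
{\bf $\bullet$ Private information.} Generator $i$ privately knows its type $\theta_i\in\Theta_i$. Types are independent, with laws $F_i$. We set $\Theta:=\prod_i\Theta_i$ and $F:=\bigotimes_iF_i$. A generator of type $\tau$ has production cost $c_i(q^i,\tau)$ and effort cost $h_i(a^i,\tau)$ per unit of time. Its utility is $u\mapsto-\e^{-\rho_iu}$. The risk aversion $\rho_i>0$ and the polluting function $p_i$ are public.

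\medskip
{\bf $\bullet$ Pollution and contracts.} Under hidden efforts $a^i_t\in A_i$, total pollution satisfies
\[
\dd L_t=\sum_{i=1}^N(1-a^i_t)p_i(q^i_t)\dd t+\sigma\dd W^a_t,
\]
where $W^a$ is a Brownian motion under a measure $\PP^a$, with expectation $\E^a$. A contract $x=(q,\phi,\xi,a)$ consists of a $\hat P$-valued plan, terminal remunerations $\xi^i$ and recommended efforts $a^i$, all adapted to $L$. It is announced publicly. If the others follow their recommendations, the certainty equivalent $Y_i(x,\tau)$ of generator $i$ with type $\tau$ is defined by
\begin{equation}\label{eq:Y}
\e^{-\rho_iY_i(x,\tau)}:=\inf_{\tilde a}\E^{\tilde a\otimes_ia^{-i}}\bigg[\exp\bigg(-\rho_i\Big(\xi^i-\int_0^T\big(h_i(\tilde a_t,\tau)+c_i(q^i_t,\tau)\big)\dd t\Big)\bigg)\bigg].
\end{equation}
Let $\Cc(\theta)$ be the set of contracts such that, for every $i$, the effort $a^i$ attains the infimum for $\tau=\theta_i$ and $Y_i(x,\theta_i)=0$. Adding a constant to $\xi^i$ does not affect best responses. Hence any contract whose recommendations form a Nash equilibrium for the types $\theta$ is an element of $\Cc(\theta)$ plus a vector $y\in\R^N$ of lump sums, which we call \emph{markups}.

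\medskip
{\bf $\bullet$ Cost of the ISO.} The contract $x\in\Cc(\theta)$ with markups $y$ costs $K(x,\theta)+\sum_iy_i$, where
\[
K(x,\theta):=\E^a\bigg[\kappa\sum_{i=1}^N\int_0^Tc_i(q^i_t,\theta_i)\dd t+\int_0^T\Lambda(L_t-\ell_0)\dd t+\sum_{i=1}^N\xi^i\bigg].
\]
Here $\Lambda$ measures the damage relative to a target $\ell_0$, and $\kappa\ge0$ is a fixed weight. The criterion of \cite{HJP} has $\kappa=1$. For $\kappa=0$ the ISO minimises payments plus damage.

\subsection{Truthful mechanisms and problem of the ISO}

In the rest of Section \ref{sec:model}, each $\Theta_i$ is finite and the type $\vt$ has probability $f_i(\vt)>0$. A \emph{mechanism} assigns to each profile of reports $\theta$ a lottery over pairs $(x,y)\in\Cc(\theta)\times\R^N$. Since only finitely many expectations matter, we take these lotteries to have finite support. The symbol $\E$ refers to the law of $(\theta,x,y)$ under truthful reports. A generator of type $\tau$ who reports $\vt$, and then chooses its effort optimally, has expected utility $-G_i(\tau,\vt)$, where
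\begin{equation}\label{eq:G}
G_i(\tau,\vt):=\E\big[\e^{-\rho_i(y_i+Y_i(x,\tau))}\,\big|\,\theta_i=\vt\big].
\end{equation}
We normalise the reservation certainty equivalents to zero. A mechanism is \emph{feasible} if
\begin{equation}\label{eq:IC}
G_i(\tau,\tau)\le G_i(\tau,\vt)\quad\text{and}\quad G_i(\tau,\tau)\le1,\quad\text{for all }i,\tau,\vt.
\end{equation}
The value $V_0$ of the ISO is the infimum of $J:=\E[K(x,\theta)+\sum_iy_i]$ over feasible mechanisms.

\begin{remark}
Generators report once and accept the mechanism before they learn the other reports, so markups may be negative. Confidential instructions are excluded, as in {\rm\cite{HJP}}. We require truthful reports and recommended efforts to form an equilibrium, and we make no claim about its uniqueness.
\end{remark}

\begin{definition}\label{def:pab}
Let $\beta_i(\vt,x)$ be a markup schedule for each generator $i$. A mechanism is \emph{pay-as-bid} for $\beta$ if $y_i=\beta_i(\theta_i,x)$ almost surely for all $i$. It is \emph{least-cost} for $\beta$ if, almost surely, $x$ minimises over $\Cc(\theta)$ the function
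\[
\Sigma_\beta(\theta,x):=K(x,\theta)+\sum_{i=1}^N\beta_i(\theta_i,x).
\]
We write $\Phi(\beta):=\E\big[\inf_{x\in\Cc(\theta)}\Sigma_\beta(\theta,x)\big]$.
\end{definition}

When both properties hold, a report amounts to the submission of a price list, and the ISO does what is cheapest given the lists that it has received.

\subsection{Solving the problem by duality}

\begin{assumption}\label{as:dist}
Types are distinguishable. That is, for $\tau\ne\tau'$ in $\Theta_i$, either $c_i(\cdot,\tau)-c_i(\cdot,\tau')$ is non-constant on $S_i$, or $h_i(\cdot,\tau)-h_i(\cdot,\tau')$ is non-constant on $A_i$ and $p_i$ does not vanish identically on $S_i$.
\end{assumption}

Let $\mathbb L$ be the set of families $\lambda=(\lambda_i)_i$, where $\lambda_i$ is a matrix indexed by $\Theta_i\times\Theta_i$ with non-negative entries and trace one. Define
\begin{equation}\label{eq:betalambda}
\beta^\lambda_i(\vt,x):=\frac1{\rho_i}\log\bigg(\frac1{f_i(\vt)}\Big(\sum_{\tau}\lambda_i(\vt,\tau)-\sum_{\tau\ne\vt}\lambda_i(\tau,\vt)\e^{-\rho_iY_i(x,\tau)}\Big)\bigg).
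\end{equation}
This markup depends only on the report of generator $i$ and on what the contract is worth to its possible types. We measure errors in payments with $\Psi_i(u):=u+(\e^{-\rho_iu}-1)/\rho_i$, which is bounded below by a positive multiple of $\min\{u^2,|u|\}$.

\begin{theorem}\label{th:dynamic}
Let the type spaces be finite and let Assumption \ref{as:dist} hold.

\smallskip
$(i)$ The map $\lambda\mapsto\Phi(\beta^\lambda)$ is concave, and $V_0=\max_{\lambda\in\mathbb L}\Phi(\beta^\lambda)$.

\smallskip
$(ii)$ Let $\beta=\beta^\lambda$ for a maximiser $\lambda$. Every feasible mechanism satisfies
\begin{equation}\label{eq:gap}
J-\Phi(\beta)\ \ge\ \E\Big[\Sigma_\beta(\theta,x)-\inf\Sigma_\beta(\theta,\cdot)\Big]+\sum_{i=1}^N\E\big[\Psi_i\big(y_i-\beta_i(\theta_i,x)\big)\big].
\end{equation}
In particular, any optimal mechanism is pay-as-bid and least-cost for $\beta$. Along any minimising sequence, the errors in both properties tend to zero in $L^1$.
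\end{theorem}

With risk-neutral generators, virtual costs are an accounting device and only average payments are determined. Here the payment has to match the virtual cost in every outcome. The theorem does not assert that the infimum over $\Cc(\theta)$ is attained, and that problem involves the certainty equivalents of all types. Both difficulties disappear when the plan is constant and effort costs are public.

\section{The problem of the ISO with constant plans}\label{sec:constant}

\subsection{The reduced problem}

From now on the ISO fixes the plan $(q,\phi)\in\hat P$ at the end of the auction, and the effort costs $h_i$ do not depend on the types. Efforts and remunerations remain dynamic. Each $\Theta_i$ is a compact metric space, and $C_i:=Tc_i$ is the total production cost. The next statement is essentially \cite[Theorem 3.1 and Proposition 3.2]{HJP}. We prove it in Appendix \ref{ap:model}, since we allow different risk aversions and a larger class of contracts.

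\begin{proposition}\label{prop:reduction}
There is a continuous function $K_0:X\to\R$ such that the minimum of $K(x,\theta)$ over the contracts $x\in\Cc(\theta)$ with constant plan $(q,\phi)$ is
\[
K^d(q,\theta):=K_0(q)+(1+\kappa)\sum_{i=1}^NC_i(q^i,\theta_i).
\]
It is attained by remunerations $\xi^i=C_i(q^i,\theta_i)+\zeta^i(q)$, where $\zeta^i(q)$ depends on the pollution path and not on the types. For every $x\in\Cc(\theta)$ with this plan, $Y_i(x,\tau)=C_i(q^i,\theta_i)-C_i(q^i,\tau)$.
\end{proposition}

The bidding incentives thus depend on $x$ only through $q$, and the ISO uses the cheapest contract for each $q$. A mechanism is now a Borel transition kernel from $\Theta$ to pairs $(q,y)\in X\times\R^N$, and \eqref{eq:G} becomes
\[
G_i(\tau,\vt)=\E\big[\e^{-\rho_iy_i}\,\e^{\rho_i(C_i(q^i,\tau)-C_i(q^i,\vt))}\,\big|\,\theta_i=\vt\big].
\]
It is feasible if \eqref{eq:IC} holds for all $\tau,\vt$ in a Borel set $\Theta^0_i$ of full measure, the set of reports that the ISO accepts. Let $V^d$ be the infimum of $J=\E[K^d(q,\theta)+\sum_iy_i]$ over feasible mechanisms. We use Definition \ref{def:pab} with $q$, $X$ and $K^d$ in place of $x$, $\Cc(\theta)$ and $K$.

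\begin{theorem}\label{th:structure}
With constant plans and public effort costs, for any compact metric type spaces and any Borel laws $F_i$, the following hold.

\smallskip
$(i)$ There exists an optimal mechanism.

\smallskip
$(ii)$ Every optimal mechanism is pay-as-bid and least-cost for some Borel schedules $\beta_i:\Theta_i\times S_i\to\R\cup\{+\infty\}$, which depend only on the generator's own report and production.
\end{theorem}

In the language of the market, generator $i$ chooses one of the cost functions $b_i:=C_i(\cdot,\vt)+\beta_i(\vt,\cdot)$, where the value $+\infty$ means that a quantity is not offered. It is paid $b_i(q^i)+\zeta^i(q)$. For $\kappa=0$ the ISO minimises $K_0(q)+\sum_ib_i(q^i)$. Once the bids are in and must be honoured, the ISO gains nothing by departing from the announced dispatch.

\begin{remark}\label{rm:general}
The proofs of Theorems \ref{th:structure} and \ref{th:log} use nothing about the network or the pollution problem beyond the following. The $S_i$ are compact metric spaces, $X$ is a compact subset of $\prod_iS_i$ that projects onto each $S_i$, and $K_0$ and the $C_i$ are continuous. The theorems therefore apply to any allocation problem of this form with independent private values, CARA agents and a risk-neutral principal. Sales are included by taking negative costs.
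\end{remark}

\subsection{Logarithmic bids}

\begin{assumption}\label{as:scalar}
For each $i$, $\Theta_i=[\underline\theta_i,\overline\theta_i]$ is an interval. The distribution function $F_i$ has a continuous positive density $f_i$, and $H_i:=F_i/f_i$ is non-decreasing. The cost is $c_i(q,\vt)=c_i^0(q)+\vt\gamma_i(q)$, with $c_i^0$ and $\gamma_i\ge0$ continuous.
\end{assumption}

Set $\Gamma_i:=T\gamma_i$, and let $\underline\Gamma_i$ and $\overline\Gamma_i$ be its minimum and maximum on $S_i$. If the type is the marginal cost, $\Gamma_i(q^i)$ is the energy produced. Let $\mathbb M$ be the convex set of families $M=(M_i)_i$ of Borel functions $M_i:\Theta_i\to[\underline\Gamma_i,\overline\Gamma_i]$ for which
\[
\varphi^M_i(\vt,q):=1+\rho_iH_i(\vt)\big(\Gamma_i(q)-M_i(\vt)\big)
\]
has a positive infimum on $\Theta_i\times S_i$. For $M\in\mathbb M$, define the markups
\begin{equation}\label{eq:logbid}
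\beta_i^M(\vt,q):=\int_\vt^{\overline\theta_i}M_i(u)\dd u+\frac1{\rho_i}\log\Big(1+\rho_iH_i(\vt)\big(\Gamma_i(q)-M_i(\vt)\big)\Big).
\end{equation}
A dispatch rule is a kernel from $\Theta$ to $X$. We call it \emph{balanced} for $M$ if
\begin{equation}\label{eq:balance}
\E\bigg[\frac1{\varphi_i^M(\theta_i,q^i)}\,\bigg|\,\theta_i\bigg]=1\quad\text{a.s., for every }i.
\end{equation}

\begin{theorem}\label{th:log}
Let plans be constant, effort costs be public, and Assumption \ref{as:scalar} hold.

\smallskip
$(i)$ The map $M\mapsto\Phi(\beta^M)$ is concave, and
\[
V^d=\max_{M\in\mathbb M}\ \E\bigg[\min_{q\in X}\Big\{K^d(q,\theta)+\sum_{i=1}^N\beta_i^M(\theta_i,q^i)\Big\}\bigg].
\]
Up to null sets, the maximiser $M^\star$ is unique and each $M^\star_i$ is non-increasing.

\smallskip
$(ii)$ For $M\in\mathbb M$, there is a dispatch rule which is least-cost for $\beta^M$ and balanced for $M$ if and only if $M=M^\star$ almost everywhere.

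\smallskip
$(iii)$ A mechanism is feasible and optimal if and only if it is pay-as-bid and least-cost for $\beta^{M^\star}$ and its dispatch rule is balanced for $M^\star$. The certainty equivalent of type $\vt$ is then $\int_\vt^{\overline\theta_i}M_i^\star(u)\dd u$, for almost every $\vt$.
\end{theorem}

Let us comment on the form of the bids. For fixed $M$ and $\rho_i\to0$, the logarithmic term tends to $H_i(\vt)(\Gamma_i(q)-M_i(\vt))$, so the bid becomes Myerson's virtual cost plus a fixed fee. For $\rho_i>0$, the marginal markup per unit of $\Gamma_i$ is $H_i/\varphi_i^M$, which decreases with output: optimal bids contain a volume discount. Condition \eqref{eq:balance} says that $1/\varphi_i^M$ is a probability density. It is the normalised marginal utility of the generator, and $M_i^\star$ is the expectation of $\Gamma_i$ under it. If the least-cost dispatch is not unique, ties have to be broken so that \eqref{eq:balance} holds.

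\subsection{An example with explicit bids}

Consider two nodes, each with demand $d$, joined by lossless lines which allow a net flow of at most $\overline\phi\in(0,d]$ in either direction. With large capacities, $X=\{(d+u,d-u):|u|\le\overline\phi\}$. We assume that $K_0$ is symmetric and concave on $X$. This holds if $\Lambda=0$. It also holds for identical generators in the explicit setting of \cite[Proposition 3.3]{HJP}, if the hypothesis of that proposition holds throughout $X$. Indeed, $K_0$ is then an affine function minus a positive multiple of the convex function $\sum_i(q^i)^4/(k+(q^i)^2)$, for a constant $k>0$.

\begin{proposition}\label{prop:example}
In this network, let $c_i(q,\vt)=\vt q$ and $\rho_i=\rho$, and let the types be uniform on $[0,1]$. Put $R:=2\rho T\overline\phi$ and
\[
\eta(\vt):=\tfrac12\Big(1-R\vt+\sqrt{(1-R\vt)^2+4R\vt^2}\Big).
\]
Then $M_i^\star(\vt)=T(d-\overline\phi)+(1-\eta(\vt))/(\rho\vt)$, and it is optimal to let the generator with the lower report export $\overline\phi$.
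\end{proposition}

\section{Market power in the network}\label{sec:power}

Let $V^{\rm fi}:=\E[\min_{q\in X}K^d(q,\theta)]$ be the cost of the ISO when it knows the types, which is the situation of \cite{HJP}. Put $\delta_i:=\overline\theta_i-\E[\theta_i]$. Let $\psi(u):=u$ for $u\le1$ and $\psi(u):=1+\log u$ for $u>1$.

\begin{proposition}\label{prop:power}
Under the assumptions of Theorem \ref{th:log},
\[
0\le V^d-V^{\rm fi}-\sum_{i=1}^N\delta_i\underline\Gamma_i\le\sum_{i=1}^N\frac1{\rho_i}\psi\big(\rho_i\delta_i(\overline\Gamma_i-\underline\Gamma_i)\big).
\]
\end{proposition}

The term $\delta_i\underline\Gamma_i=T\delta_i\min_{S_i}\gamma_i$ is the rent on the output that generator $i$ supplies in every feasible dispatch. The remainder is $O(\log T)$, uniformly in the data of the pollution problem. To leading order, losses and congestion create market power only through this unavoidable output. This is a quantitative network version of Matthews' observation \cite{Matthews} on very risk-averse bidders.

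\medskip
The logarithm cannot be removed. In Proposition \ref{prop:example} with $\Lambda=0$,
\begin{equation}\label{eq:sharp}
V^d-V^{\rm fi}=T(d-\overline\phi)+\frac1\rho\log T+O(1),\quad T\to\infty.
\end{equation}
For risk-neutral generators, Myerson's formula gives $T(d-\overline\phi)+\frac23T\overline\phi$ in the same network.

\appendix

\section{The model and the regulation contracts}\label{ap:model}

The following assumptions hold throughout. Each $A_i\subset[0,1]$ is a compact interval. The functions $p_i\ge0$ and $c_i$ are continuous. Each $h_i(\cdot,\tau)$ is continuous, increasing and strictly convex. The function $\Lambda$ is Lipschitz, as in the examples of \cite{HJP}, and $\sigma>0$.

\medskip
Let $W$ be a Brownian motion under $\PP$, with its augmented filtration $(\mathcal F_t)$, and let $L:=L_0+\sigma W$. Plans and efforts are predictable, and
\[
\frac{\dd\PP^a}{\dd\PP}:=\mathcal E\bigg(\frac1\sigma\int_0^\cdot\sum_i(1-a^i_t)p_i(q^i_t)\dd W_t\bigg)_T.
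\]
Each remuneration $\xi^i$ is $\mathcal F_T$-measurable and integrable under the recommended efforts, with $\e^{-\rho_i\xi^i}\in L^p(\PP)$ for some $p>1$. The densities and their inverses have moments of every order, bounded uniformly in the controls. H\"older's inequality then shows that $Y_i(x,\tau)$ is finite. For $x\in\Cc(\theta)$, Jensen's inequality gives $\E^a[\xi^i-\int_0^T(h_i+c_i)\dd t]\ge0$. Thus $K$ is bounded below.

\begin{proof}[Proof of Proposition \ref{prop:reduction}]
With a constant plan, the type enters \eqref{eq:Y} only through a constant factor. This gives the formula for $Y_i$.

Let $a_i^\star(q,z)$ be the unique minimiser of $h_i(a)-z(1-a)p_i(q^i)$ over $A_i$. It is continuous in $(q,z)$. Define
\[
\mathcal H(q,\alpha):=\sum_i\min_{z\in\R}\Big\{\alpha\big(1-a_i^\star(q,z)\big)p_i(q^i)+h_i\big(a_i^\star(q,z)\big)+\tfrac12\rho_i\sigma^2z^2\Big\}.
\]
The minimisers are bounded when $\alpha$ is bounded, so $\mathcal H$ is continuous. It is also Lipschitz in $\alpha$, uniformly in $q$. Let $(v,\alpha)$ solve the backward equation
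\[
v_t=\int_t^T\big(\mathcal H(q,\alpha_s)+\Lambda(L_s-\ell_0)\big)\dd s-\int_t^T\alpha_s\dd L_s,
\]
and set $K_0(q):=v_0$. Existence, and continuity in $q$, follow from the theory of Lipschitz backward equations \cite[Section 2]{EPQ}. Moreover $|\alpha|\le T\,\mathrm{Lip}(\Lambda)$. For smooth data this follows by differentiating in the initial value of $L$, and in general by mollification and stability.

Take $x\in\Cc(\theta)$ with plan $(q,\phi)$. Let $\mathcal R^i$ be the positive $\PP^a$-martingale with terminal value $\exp(-\rho_i(\xi^i-\int_0^T(h_i+c_i)\dd t))$. It starts at $1$, so $\mathcal R^i=\mathcal E(-\rho_i\sigma\int Z^i\dd W^a)$ for some $Z^i$. Equivalently,
\begin{equation}\label{eq:xi}
\xi^i=C_i(q^i,\theta_i)+\int_0^T\Big(h_i(a^i_t)+\tfrac12\rho_i\sigma^2(Z^i_t)^2\Big)\dd t+\sigma\int_0^TZ^i_t\dd W^a_t.
\end{equation}
For a deviation $\tilde a$ and $\tau=\theta_i$, the random variable inside the expectation in \eqref{eq:Y} equals
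\begin{equation}\label{eq:dev}
\mathcal E\Big(-\rho_i\sigma\int Z^i\dd W^{\tilde a\otimes_ia^{-i}}\Big)_T\exp\Big(\rho_i\int_0^T\big(h_i(\tilde a_t)-h_i(a^i_t)+Z^i_t(\tilde a_t-a^i_t)p_i(q^i)\big)\dd t\Big).
\end{equation}
The first factor is positive with mean at most $1$. For $\tilde a=a_i^\star(q,Z^i)$, the integrand in the second factor is non-positive, and negative where $\tilde a\ne a^i$. Since $a^i$ is a best response, $a^i=a_i^\star(q,Z^i)$ almost everywhere.

By Jensen's inequality and localisation, $\E^a[-\log\mathcal R^i_T]\ge\frac12\rho_i^2\sigma^2\E^a[\int_0^T(Z^i_t)^2\dd t]$. Therefore
\begin{align*}
K(x,\theta)-(1+\kappa)\sum_iC_i(q^i,\theta_i)&\ge\E^a\int_0^T\Big(\sum_i\big(h_i(a^i_t)+\tfrac12\rho_i\sigma^2(Z_t^i)^2\big)+\Lambda(L_t-\ell_0)\Big)\dd t\\
&\ge\E^a\int_0^T\Big(\mathcal H(q,\alpha_t)-\alpha_t\sum_i(1-a^i_t)p_i(q^i)+\Lambda(L_t-\ell_0)\Big)\dd t=v_0.
\end{align*}
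Conversely, let $Z^i_t$ be a measurable minimiser in $\mathcal H(q,\alpha_t)$, let $a^i:=a_i^\star(q,Z^i)$, and define $\xi^i$ by \eqref{eq:xi}. Since $Z^i$ is bounded, $\xi^i$ has the required integrability and the first factor in \eqref{eq:dev} has mean $1$. The second factor is at least $1$, with equality for $\tilde a=a^i$. Hence this contract is in $\Cc(\theta)$, and both inequalities above are equalities.
\end{proof}

\section{Value of the ISO with finitely many types}

\begin{proof}[Proof of Theorem \ref{th:dynamic}]
\emph{Step 1: all constraints can hold strictly.} Fix $i$, and define on $S_i\times\R$
\[
e_\tau(q,z):=c_i(q,\tau)+\min_{a\in A_i}\{h_i(a,\tau)-zap_i(q)\}.
\]
Suppose that $e_\tau-e_{\tau'}$ is constant. Taking $z=0$ shows that the production costs differ by a constant. If $p_i(q)>0$ for some $q\in S_i$, the Legendre transforms of the effort costs differ by a constant, and hence so do the effort costs. Assumption \ref{as:dist} then gives $\tau=\tau'$. We can therefore choose $(q_k,z_k)\in X\times\R$, $k\le n$, such that the vectors $v_\tau:=(\exp(\rho_iTe_\tau(q_k^i,z_k)))_{k\le n}$ are pairwise non-proportional.

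Consider the following mechanism. Draw $k$ uniformly and use the constant production $q_k$. Pay each $j\ne i$ a large constant and recommend the effort $\min A_j$. Pay $t_k(\theta_i)-z_k(L_T-L_0)$ to generator $i$, and recommend the constant effort that attains the minimum in $e_{\theta_i}(q_k^i,z_k)$. The computation in \eqref{eq:dev} shows that these recommendations form an equilibrium. It also shows that, given $k$, type $\tau$ reporting $\vt$ has certainty equivalent $t_k(\vt)-Te_\tau(q^i_k,z_k)$ plus a constant depending only on $k$.

Hence $G_i(\tau,\vt)=v_\tau\cdot u_\vt$, where $u_\vt$ can be made any positive vector by the choice of the $t_k(\vt)$. Take $u_\vt:=\varepsilon(2\cdot\mathbf 1-v_\vt/|v_\vt|)$, as in the spherical scoring rule. By the Cauchy--Schwarz inequality, the truthful report is strictly best for $i$. The payoffs of the others do not depend on their reports. For small $\varepsilon$, all participation constraints are strict. Averaging over $i$ gives a mechanism which satisfies all non-trivial constraints in \eqref{eq:IC} strictly.

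\medskip
\emph{Step 2: duality.} For non-negative matrices $\lambda_i$ with arbitrary traces $n_i$, define
\[
\mathcal L:=J+\sum_i\frac1{\rho_i}\bigg(\sum_{\tau\ne\vt}\lambda_i(\tau,\vt)\big(G_i(\tau,\tau)-G_i(\tau,\vt)\big)+\sum_\tau\lambda_i(\tau,\tau)\big(G_i(\tau,\tau)-1\big)\bigg).
\]
Let $\varphi_i(\vt,x)$ be the argument of the logarithm in \eqref{eq:betalambda}. Collecting terms gives
\begin{equation}\label{eq:lagr}
\mathcal L=\E\bigg[K(x,\theta)+\sum_i\Big(y_i+\frac1{\rho_i}\varphi_i(\theta_i,x)\e^{-\rho_iy_i}\Big)\bigg]-\sum_i\frac{n_i}{\rho_i}.
\end{equation}
For every real $\varphi$, we have $\inf_y\{y+\varphi\e^{-\rho y}/\rho\}=(1+\log\varphi)/\rho$. The infimum of $\mathcal L$ over all mechanisms is therefore
\[
\mathcal D(\lambda):=\Phi(\beta^\lambda)+\sum_i\frac{1-n_i}{\rho_i}.
\]
Since $\mathcal L\le J$ for feasible mechanisms, $\mathcal D\le V_0$.

Mechanisms form a convex set, on which $J$ and the constraints are affine. The value $V_0$ is finite, since $K$ is bounded below and participation implies $\E[y_i]\ge0$. By Step 1 and the Lagrange multiplier theorem under Slater's condition \cite[Section 8.3]{Luenberger}, some $\lambda$ satisfies $\mathcal D(\lambda)=V_0$. Multiplying $\lambda_i$ by $t>0$ changes $\mathcal D$ by $(\log t-(t-1)n_i)/\rho_i$. This must be maximal at $t=1$, so $n_i=1$. Finally, $\beta^\lambda$ is concave in $\lambda$, and hence so is $\Phi(\beta^\lambda)$. This proves $(i)$.

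At a maximiser, $\Phi(\beta^\lambda)$ is finite, so $\varphi_i(\theta_i,x)>0$ for all $\theta$ and all $x\in\Cc(\theta)$. Substituting $\varphi_i=\e^{\rho_i\beta_i}$ and $n_i=1$ in \eqref{eq:lagr}, the inequality $J\ge\mathcal L$ becomes \eqref{eq:gap}.
\end{proof}

\section{Existence and structure of optimal mechanisms}

For a probability $P$ and a finite measure $\mu$ on a compact metric space, let $\Ent(P|\mu):=\int\log(\dd P/\dd\mu)\dd P$ if $P\ll\mu$, and $+\infty$ otherwise. This is the supremum of $1+\int u\,\dd P-\int\e^u\dd\mu$ over continuous functions $u$. It is therefore jointly convex and weakly lower semicontinuous, and it does not increase when one passes to marginals.

\medskip
We use the following consequence of Kellerer's duality theorem \cite{Kellerer}, see \cite[Proposition 2.1]{BGMS}.

\begin{lemma}\label{lem:kellerer}
Let $\nu_0,\dots,\nu_N$ be Borel probabilities on Polish spaces, and let $B$ be a Borel subset of the product of these spaces. If every probability with marginals $\nu_0,\dots,\nu_N$ gives zero mass to $B$, then there are $\nu_i$-null Borel sets $\mathcal N_i$ such that $B\subset\bigcup_i\{z:z_i\in\mathcal N_i\}$.
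\end{lemma}

Let $\Pi$ be the set of probabilities on $\Theta\times X$ with first marginal $F$. It is convex and weakly compact. For $P\in\Pi$, let $P_i$ be the law of $(\theta_i,q^i)$. Put
\[
k_i(\tau,\vt,q):=\exp\big(\rho_i(C_i(q,\tau)-C_i(q,\vt))\big).
\]
Let $\mathcal M_i$ be the set of measures $\mu=F_i(\dd\vt)\mu_\vt(\dd q)$ on $\Theta_i\times S_i$ for which the function $G^\mu(\tau,\vt):=\int k_i(\tau,\vt,q)\mu_\vt(\dd q)$ satisfies \eqref{eq:IC} for $\tau,\vt$ in some set $\Theta^0$ of full measure.

\begin{lemma}\label{lem:compact}
The set $\mathcal M_i$ is convex and weakly compact.
\end{lemma}

\begin{proof}
Convexity is clear. For $\mu\in\mathcal M_i$, let $U^\mu(\tau):=\inf_{\vt\in\Theta^0}G^\mu(\tau,\vt)$ for $\tau\in\Theta_i$. On $\Theta^0$ we have $\mu_\vt(S_i)=U^\mu(\vt)\le1$. Since $k_i$ is uniformly continuous, the functions $U^\mu$ are uniformly bounded and equicontinuous.

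Any sequence in $\mathcal M_i$ thus has a subsequence such that $\mu^n\to\mu$ weakly and $U^{\mu^n}\to U$ uniformly. The first marginal of $\mu$ is $UF_i$, with $U\le1$ almost everywhere. For continuous $\chi\ge0$ and every $\tau$, passing to the limit gives
\[
\int\chi(\vt)k_i(\tau,\vt,q)\dd\mu\ge U(\tau)\int\chi\,\dd F_i.
\]
Apply this to a countable dense set of $\tau$ and use continuity in $\tau$. For almost every $\vt$, we obtain $G^\mu(\cdot,\vt)\ge U$ and $G^\mu(\vt,\vt)=U(\vt)\le1$. Hence $\mu\in\mathcal M_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:structure}]
\emph{Step 1: an entropy problem.} On $\Pi\times\prod_i\mathcal M_i$, define
\[
I(P,\mu):=\int K^d\dd P+\sum_i\frac1{\rho_i}\Ent(P_i|\mu_i).
\]
Given a feasible mechanism, let $P$ be the law of $(\theta,q)$ and let $\mu_i(B):=\E[\e^{-\rho_iy_i}\mathbf 1_B(\theta_i,q^i)]$. Then $\mu_i\in\mathcal M_i$, and $\mu_i$ is equivalent to $P_i$. By Jensen's inequality,
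\begin{equation}\label{eq:betadens}
\beta_i:=\frac1{\rho_i}\log\frac{\dd P_i}{\dd\mu_i}=-\frac1{\rho_i}\log\E\big[\e^{-\rho_iy_i}\,\big|\,\theta_i,q^i\big]\le\E[y_i\,|\,\theta_i,q^i].
\end{equation}
Thus $J\ge I(P,\mu)$. If $J$ is finite, equality holds only if $y_i=\beta_i(\theta_i,q^i)$ almost surely. Conversely, take any $(P,\mu)$ with $\mu_i$ equivalent to $P_i$ for all $i$. The dispatch rule given by $P$, with markups $\rho_i^{-1}\log(\dd P_i/\dd\mu_i)$, is a feasible mechanism with cost $I(P,\mu)$.

A constant dispatch with markups $\max C_i-C_i(q^i,\theta_i)$ is feasible and has finite cost. By Lemma \ref{lem:compact} and lower semicontinuity, $I$ attains a finite minimum at some $(P,\mu)$. In particular $P_i\ll\mu_i$.

\medskip
\emph{Step 2: at a minimiser, $\mu_i\ll P_i$.} Suppose that $\mu_i(B)>0=P_i(B)$ for some $i$ and $B$. Let $UF_i$ be the first marginal of $\mu_i$. Then $U>0$ almost everywhere, and $\mu_i/U$ is a probability with first marginal $F_i$.

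Define $P'\in\Pi$ as follows. Draw $(\theta_i,q^i)$ from $\mu_i/U$, draw $\theta_{-i}$ independently, and complete $q^i$ to a point of $X$ with a Borel right inverse of the projection $X\to S_i$. Then $P'_i(B)>0$, and
\[
\Ent(P_i'|\mu_i)=\Ent(F_i|UF_i)\le\Ent(P_i|\mu_i)<\infty.
\]
Set $\mu_i':=\mu_i$. For $j\ne i$, set $\mu_j':=\exp(\rho_j(C_j-\max C_j))P'_j$. Under $P'$, $q^j$ is independent of $\theta_j$. So $G^{\mu'_j}(\tau,\vt)$ is at most $1$ and does not depend on $\vt$, which shows that $\mu'_j\in\mathcal M_j$. Clearly $I(P',\mu')<\infty$.

Let $I_\varepsilon$ be the value of $I$ at $(1-\varepsilon)(P,\mu)+\varepsilon(P',\mu')$. Let $\pi'$ be the density of $P_i'$ with respect to $\mu_i$. On $B$, the density of the mixture is $\varepsilon\pi'$, and $\varepsilon\pi'\log(\varepsilon\pi')=\varepsilon\pi'\log\pi'+\varepsilon\pi'\log\varepsilon$. Using convexity outside $B$ and in the other terms, we get
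\[
I_\varepsilon\le(1-\varepsilon)I(P,\mu)+\varepsilon I(P',\mu')+\frac{P_i'(B)}{\rho_i}\,\varepsilon\log\varepsilon.
\]
This is less than $I(P,\mu)$ for small $\varepsilon$, a contradiction. By Step 1, $\min I=V^d$ and $(i)$ holds. Moreover, every optimal mechanism defines a minimiser of $I$ and is pay-as-bid for the markups \eqref{eq:betadens}.

\medskip
\emph{Step 3: least-cost dispatch.} Take an optimal mechanism, the associated $(P,\mu)$, and finite Borel versions of the $\beta_i$. They are $P_i$-integrable, since the entropies are finite. Write $\Sigma:=\Sigma_\beta$. Let $P'\in\Pi$ satisfy $P_i'\le2P_i$ for all $i$, and put $P^\varepsilon:=(1-\varepsilon)P+\varepsilon P'$. Then
\[
I(P^\varepsilon,\mu)=\int\Sigma\,\dd P^\varepsilon+\sum_i\frac1{\rho_i}\Ent(P_i^\varepsilon|P_i),\qquad0\le\Ent(P_i^\varepsilon|P_i)\le\varepsilon^2.
\]
Letting $\varepsilon\to0$, minimality gives
\begin{equation}\label{eq:foc}
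\int\Sigma\,\dd P'\ge\int\Sigma\,\dd P.
\end{equation}

Let $\overline\Sigma(\theta)$ be a finite Borel version of $\E[\Sigma(\theta,q)|\theta]$, and let $B:=\{(\theta,q)\in\Theta\times X:\Sigma(\theta,q)<\overline\Sigma(\theta)\}$. Suppose that $B$ carries a non-zero measure $\nu$ whose $\theta$-marginal is $rF$, with $r\le1$, and whose $(\theta_i,q^i)$-marginals are at most $P_i$. Then $P':=(1-r(\theta))P+\nu$ belongs to $\Pi$ and satisfies $P'_i\le2P_i$. But
\[
\int\Sigma\,\dd(P'-P)=\int(\Sigma-\overline\Sigma)\dd\nu<0,
\]
which contradicts \eqref{eq:foc}. So no such $\nu$ exists.

Embed $\Theta\times X$ in $\Theta\times\prod_i(\Theta_i\times S_i)$ by $(\theta,q)\mapsto(\theta,(\theta_i,q^i)_i)$. We have just shown that every probability with marginals $F,P_1,\dots,P_N$ gives zero mass to the image of $B$. By Lemma \ref{lem:kellerer}, there are null sets $\mathcal N_0,\dots,\mathcal N_N$ such that
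\[
B\subset\{\theta\in\mathcal N_0\}\cup\bigcup_{i=1}^N\{(\theta_i,q^i)\in\mathcal N_i\}.
\]
In particular $P(B)=0$, and hence $\Sigma=\overline\Sigma$ almost surely. Redefine $\beta_i:=+\infty$ on $\mathcal N_i$, which changes the markups only on a null set. For $\theta\notin\mathcal N_0$ we now have $\Sigma_\beta(\theta,q)\ge\overline\Sigma(\theta)$ for every $q\in X$. The mechanism is therefore least-cost, which proves $(ii)$.
\end{proof}

\section{Logarithmic bids}

Assumption \ref{as:scalar} is in force. For $M\in\mathbb M$, write $w_i(\vt):=\int_\vt^{\overline\theta_i}M_i(u)\dd u$ and $s_i:=\rho_iH_i$. When the generator is fixed we drop the index $i$, write $\Gamma$ for $\Gamma_i(q^i)$ and $\varphi$ for $\varphi_i^M(\theta_i,q^i)$, and denote by $\E_\vt$ the expectation given $\theta_i=\vt$. Thus
\[
G(\tau,\vt)=\E_\vt\big[\e^{-\rho y}\e^{\rho(\tau-\vt)\Gamma}\big].
\]
Theorem \ref{th:log} will follow from three lemmas: a lower bound, the existence of a balanced rule, and its incentive compatibility.

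\begin{lemma}\label{lem:lower}
For every $M\in\mathbb M$, every feasible mechanism satisfies \eqref{eq:gap} with $\beta=\beta^M$. If $J=\Phi(\beta^M)$, the mechanism is pay-as-bid and least-cost for $\beta^M$, it is balanced for $M$, and $G_i(\vt,\vt)=\e^{-\rho_iw_i(\vt)}$ almost everywhere.
\end{lemma}

\begin{proof}
Fix $i$, and let $U(\tau):=\inf_{\vt\in\Theta^0}G(\tau,\vt)$. By participation, the functions $G(\cdot,\vt)$ are smooth and uniformly Lipschitz. So $U$ is Lipschitz, $U(\vt)=G(\vt,\vt)$ on $\Theta^0$, and $U\le1$ everywhere by density. The function $G(\cdot,\vt)-U$ is minimal at $\vt$, whence $U'(\vt)=\rho\E_\vt[\Gamma\e^{-\rho y}]$ almost everywhere. It follows that
\begin{equation}\label{eq:deriv}
\big(F\e^{\rho w}U\big)'(\vt)=f(\vt)\e^{\rho w(\vt)}\E_\vt\big[\varphi\,\e^{-\rho y}\big]=f(\vt)\E_\vt\big[\e^{-\rho(y-\beta)}\big].
\end{equation}
Integrating gives $\E[\e^{-\rho(y-\beta)}]=U(\overline\theta)\le1$. Hence $\E[y-\beta]\ge\E[\Psi(y-\beta)]$. Summing over $i$ yields \eqref{eq:gap}.

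If $J=\Phi(\beta^M)$, then \eqref{eq:gap} shows that the mechanism is pay-as-bid and least-cost. The right-hand side of \eqref{eq:deriv} is then $f$, so $F\e^{\rho w}U=F$ and $U=\e^{-\rho w}$. Since $U(\vt)=\E_\vt[\e^{-\rho\beta}]=\e^{-\rho w(\vt)}\E_\vt[1/\varphi]$ almost everywhere, \eqref{eq:balance} holds.
\end{proof}

\begin{lemma}\label{lem:saddle}
There exist $M\in\mathbb M$ and a dispatch rule which is least-cost for $\beta^M$ and balanced for $M$.
\end{lemma}

\begin{proof}
Let $g_i:=\Gamma_i-\underline\Gamma_i$. Put
\[
\overline C:=2\|K^d\|+\sum_j\frac1{\rho_j}\log\big(1+\|s_j\|\|g_j\|\big),
\]
and fix $0<\varepsilon<\min_i\e^{-\rho_iN\overline C}$. For $P\in\Pi$ and Borel functions $\eta_i:\Theta_i\to[\varepsilon,1]$, set $\varphi_i:=\eta_i(\theta_i)+s_i(\theta_i)g_i(q^i)$ and
\[
\mathcal L(P,\eta):=\int\Big(K^d+\sum_i\frac1{\rho_i}(\log\varphi_i-\eta_i)\Big)\dd P.
\]
The admissible $\eta$ form a convex weakly compact subset of $\prod_iL^2(F_i)$. The map $\mathcal L(P,\cdot)$ is concave and Lipschitz in norm, uniformly in $P$, so it is weakly upper semicontinuous. The map $\mathcal L(\cdot,\eta)$ is affine. It is weakly continuous when $\eta$ is continuous, and hence for all $\eta$ by approximation. Sion's minimax theorem \cite{Sion} and compactness give a saddle point $(P,\eta)$. Expectations below are taken under $P$.

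By measurable selection, $q$ almost surely minimises $K^d+\sum_j\rho_j^{-1}\log\varphi_j$ over $X$. Similarly, for almost every $\theta_i$, the number $\eta_i(\theta_i)$ maximises $u\mapsto\E[\log(u+s_ig_i)|\theta_i]-u$ over $[\varepsilon,1]$. The derivative of this function is non-positive at $u=1$. Hence
\begin{equation}\label{eq:kkt}
\E[1/\varphi_i\,|\,\theta_i]\le1,\quad\text{with equality where }\eta_i>\varepsilon.
\end{equation}
By Jensen's inequality, $\E[\log\varphi_i|\theta_i]\ge0$.

We claim that the lower bound $\varepsilon$ is not reached. Comparing $q$ with a point of $X$ at which $g_i=0$ gives
\begin{equation}\label{eq:shut}
\sum_j\frac1{\rho_j}\log\varphi_j\le\overline C+\frac1{\rho_i}\log\eta_i(\theta_i)\quad\text{a.s.}
\end{equation}
Taking expectations, we find $\rho_i^{-1}\E[\log\eta_i]\ge-\overline C$ for every $i$. Now take the expectation of \eqref{eq:shut} given $\theta_i$. The term $j=i$ contributes a non-negative amount. For $j\ne i$ we have $\varphi_j\ge\eta_j(\theta_j)$, which is independent of $\theta_i$, so the term $j$ contributes at least $-\overline C$. Thus $\rho_i^{-1}\log\eta_i\ge-N\overline C$, and $\eta_i>\varepsilon$ almost everywhere.

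Equality therefore holds in \eqref{eq:kkt}. Define $M_i:=\underline\Gamma_i+(1-\eta_i)/s_i$, so that $\varphi_i=\varphi_i^M$. Dividing the identity $\varphi_i=1+s_i(\Gamma_i-M_i)$ by $\varphi_i$ and taking conditional expectations gives
\begin{equation}\label{eq:mean}
\E\big[(\Gamma_i-M_i)/\varphi_i\,\big|\,\theta_i\big]=0.
\end{equation}
So $M_i\in[\underline\Gamma_i,\overline\Gamma_i]$ almost everywhere. After a change on a null set, $M\in\mathbb M$. Since $w_i(\theta_i)$ does not depend on $q$, the rule given by $P$ is least-cost for $\beta^M$.
\end{proof}

\begin{lemma}\label{lem:ic}
Suppose that a dispatch rule is least-cost for $\beta^M$ and balanced for $M\in\mathbb M$. Then each $M_i$ is non-increasing on a set of full measure. With the markups $y_i=\beta^M_i(\theta_i,q^i)$, the mechanism is feasible and $J=\Phi(\beta^M)$.
\end{lemma}

\begin{proof}
Fix $i$. Let $\Theta^0$ be a Borel set of full measure of types $\vt>\underline\theta$ at which \eqref{eq:balance} holds, and at which the dispatch is least-cost for almost every $\theta_{-i}$. As above, \eqref{eq:mean} holds on $\Theta^0$.

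\medskip
\emph{Monotonicity.} Take $\vt<\vt'$ in $\Theta^0$. Write $s,M$ for the values at $\vt$ and $s',M'$ for those at $\vt'$. Suppose that $M'>M$. Since $s'\ge s>0$,
\[
k':=\frac1{s'}-M'<k:=\frac1s-M.
\]
For fixed $\theta_{-i}$, the objective $\Sigma_\beta$ at $\vt'$ minus the objective at $\vt$ is, up to a term independent of $q$,
\[
(1+\kappa)(\vt'-\vt)\Gamma+\frac1\rho\log\frac{k'+\Gamma}{k+\Gamma}.
\]
Here $k'+\Gamma>0$, so this is strictly increasing in $\Gamma$. Consequently the value of $\Gamma$ at any minimiser for $\vt'$ is at most its value at any minimiser for $\vt$. Using the same $\theta_{-i}$ for both reports, we can couple the two dispatches so that their values satisfy $\Gamma'\le\Gamma$ almost surely. Then $\Gamma'-M'<\Gamma-M$.

On the domain $1+su>0$, the function $u/(1+su)$ is non-increasing in $s$ and strictly increasing in $u$. Also, $1+s'u>0$ implies $1+su>0$. Therefore
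\[
\frac{\Gamma'-M'}{1+s'(\Gamma'-M')}\le\frac{\Gamma'-M'}{1+s(\Gamma'-M')}<\frac{\Gamma-M}{1+s(\Gamma-M)}\quad\text{a.s.}
\]
By \eqref{eq:mean}, the first and last terms both have expectation zero. This contradiction shows that $M_i$ is non-increasing on $\Theta^0$.

\medskip
\emph{Incentives.} Let $\tau,\vt\in\Theta^0$. By \eqref{eq:balance}, $G(\tau,\tau)=\e^{-\rho w(\tau)}$, which is at most $1$ because $M_i\ge0$. Given $\theta_i=\vt$, the function $1/\varphi$ is a probability density under which $\Gamma$ has mean $M(\vt)$. Jensen's inequality gives
\[
G(\tau,\vt)=\e^{-\rho w(\vt)}\E_\vt\Big[\frac1\varphi\e^{\rho(\tau-\vt)\Gamma}\Big]\ge\exp\big(-\rho w(\vt)+\rho(\tau-\vt)M(\vt)\big)\ge\e^{-\rho w(\tau)}.
\]
The last step uses $w(\tau)-w(\vt)=\int_\tau^\vt M(u)\dd u\ge(\vt-\tau)M(\vt)$, which holds by monotonicity. So the mechanism is feasible. Its cost is $\Phi(\beta^M)$, since it is pay-as-bid and least-cost.
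\end{proof}

\begin{proof}[Proof of Theorem \ref{th:log}]
The markups \eqref{eq:logbid} are concave in $M$, and hence so is $\Phi(\beta^M)$. Lemma \ref{lem:lower} gives $\Phi(\beta^M)\le V^d$ for all $M\in\mathbb M$. By Lemma \ref{lem:ic}, any $M$ which has a balanced least-cost rule is a maximiser, is non-increasing up to null sets, and yields an optimal mechanism. Lemma \ref{lem:saddle} provides such an $M$.

Now apply the second part of Lemma \ref{lem:lower} to any maximiser and any optimal mechanism. The mechanism is pay-as-bid, least-cost and balanced, and $w_i(\vt)=-\rho_i^{-1}\log G_i(\vt,\vt)$ almost everywhere. For a fixed optimal mechanism this identity determines $w_i$, and therefore $M_i$ almost everywhere. The maximiser is thus unique, and all three assertions follow.
\end{proof}

\section{The example and the bounds on market power}

\begin{proof}[Proof of Proposition \ref{prop:example}]
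The function $\eta$ is continuous and positive on $[0,1]$, and $\eta^2+(R\vt-1)\eta-R\vt^2=0$. Equivalently,
\begin{equation}\label{eq:ex}
\frac\vt\eta+\frac{1-\vt}{\eta+R\vt}=1.
\end{equation}
This implies $\max\{\vt,1-R\vt\}\le\eta\le1$, so the proposed $M$ belongs to $\mathbb M$. The function $\varphi_i^M$ equals $\eta$ when $q^i=d-\overline\phi$, and $\eta+R\vt$ when $q^i=d+\overline\phi$.

The objective $\Sigma_\beta$ is concave on the segment $X$, so it is minimal at an endpoint. By symmetry of $K_0$, the exporter should be the generator with the lower value of
\[
2(1+\kappa)T\overline\phi\,\vt+\frac1\rho\log\Big(1+\frac1{u(\vt)}\Big),\quad\text{where }u(\vt):=\frac{\eta(\vt)}{R\vt}.
\]
The quadratic equation can be written $1/\vt=Ru+R-1/u$. Hence $u$ is decreasing, and the displayed expression is increasing in $\vt$. It is therefore least-cost to let the lower report export. Type $\vt$ then exports with probability $1-\vt$, and \eqref{eq:ex} is exactly \eqref{eq:balance}. We conclude by Theorem \ref{th:log}.
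\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:power} and of \eqref{eq:sharp}]
For the lower bound, take $M_i\equiv\underline\Gamma_i$ in Theorem \ref{th:log}$(i)$. Then $\beta_i^M\ge(\overline\theta_i-\theta_i)\underline\Gamma_i$.

For the upper bound, take $M=M^\star$ and let $\eta_i:=1-s_i(M_i-\underline\Gamma_i)>0$. Fubini's theorem gives $\E[H_i]=\delta_i$ and
\[
\E[w_i]=\E[H_iM_i]=\delta_i\underline\Gamma_i+\frac1{\rho_i}\E[1-\eta_i].
\]
Bounding $\Gamma_i$ by $\overline\Gamma_i$ in \eqref{eq:logbid}, we obtain
\[
V^d\le V^{\rm fi}+\sum_i\Big(\delta_i\underline\Gamma_i+\frac1{\rho_i}\E\Big[1-\eta_i+\log\big(\eta_i+s_i(\overline\Gamma_i-\underline\Gamma_i)\big)\Big]\Big).
\]
We have $\sup_{\eta>0}\{1-\eta+\log(\eta+u)\}=\psi(u)$ for $u\ge0$, and $\psi$ is concave. Jensen's inequality gives the upper bound.

In the example, the optimal dispatch also minimises $K^d$. Hence $V^d-V^{\rm fi}$ is the sum of the two expected markups:
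\[
V^d-V^{\rm fi}=T(d-\overline\phi)+\frac2\rho\int_0^1\big(1-\eta+\vt\log\eta+(1-\vt)\log(\eta+R\vt)\big)\dd\vt.
\]
Since $\vt\le\eta\le1$, the integral is $\frac12\log R+O(1)$ as $R\to\infty$. This proves \eqref{eq:sharp}.
\end{proof}

\end{document}
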